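\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\mathbf s}

\title{Sharp condition number estimates for isogeometric matrices\\ with maximally smooth splines on uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the extreme eigenvalues and the condition numbers of the isogeometric stiffness matrix $A$ and mass matrix $M$ for the Dirichlet Laplacian on $(0,1)^d$, up to factors that depend only on $d$. The basis consists of $C^{p-1}$ B-splines of degree $p\ge2$ on open uniform knot vectors with mesh size $h$. For all $p$ and $h$,
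\[
\kappa(A)\asymp \frac{p(1+ph)}{h^{2}}+\frac{p^{1-d/2}}{1+ph}\,\rho^{2pd},
\qquad \kappa(M)\asymp p^{-d/2}\rho^{2pd},
\]
where $\rho$ is an explicit function of $(p+1)h$. As $(p+1)h$ decreases from $\infty$ to $0$, the base $\rho^2$ decreases strictly from $4$ to $\rho_\infty^2\approx2.870$. This replaces the upper bounds $p^{2d+2}4^{pd}$ and $p^{2d}4^{pd}$ of Gahalaut, Tomar and Douglas by two-sided estimates. It also shows that the growth $e^{pd}$, conjectured for fine meshes from numerical experiments, does not hold. The estimates extend to regular NURBS patches with the same knot vectors.
\end{abstract}

\section{Introduction}

Isogeometric analysis \cite{HCB} discretizes partial differential equations with the B-splines and NURBS of computer aided design. It allows the degree $p$ and the smoothness to be raised together. The resulting matrices, however, become exponentially ill conditioned in $p$. This slows down iterative solvers and limits the degrees that are usable in floating point arithmetic. One would therefore like to know the true size of the condition number as a function of both $p$ and the mesh size $h$.

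Gahalaut, Tomar and Douglas \cite{GTD} studied the two parameters separately. Their main result is that, for fixed $h$, the stiffness matrix satisfies $\kappa(A)\le Cp^{2d+2}4^{pd}$. For the mass matrix they give $\kappa(M)\le Cp^{2d}4^{pd}$. They also conjecture that $\lambda_{\max}(A)$ grows linearly in $p$ when $d=2$. Their estimates rest on the Scherer--Shadrin bound $k2^k$ for the condition number of B-splines of order $k=p+1$ with arbitrary knots \cite{SS}. Zhong \cite{Zhong} has lowered that bound to $3\cdot2^kk^{1/2}(3+\log k)$, which improves the polynomial factors. No bound valid for all knots can lower the base $4$, because the univariate mass matrix on a single element has condition number $\binom{2p+1}{p}$ \cite{LS}.

On fine meshes the observed growth is much slower than $4^{pd}$. The Toeplitz part of the matrices is described by the symbol of the cardinal B-splines \cite{Garoni,Schoenberg}. It accounts for a growth of $(\pi/2)^{2pd}$, but does not see the multiple knots at the boundary. From extensive computations, Gervasio, Ded\`e, Chanon and Quarteroni \cite{GDCQ} conjectured that $\kappa(M)$ behaves like $e^{pd}$ for $h\le1/p$. For $\kappa(A)$ they proposed $pe^{pd}$ when $e^{-pd/2}\le h\le 1/p$, and $ph^{-2}$ on finer meshes; see also \cite[Section~4]{ZP}.

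In this paper we find the exact order of both condition numbers for maximally smooth splines on open uniform knot vectors, simultaneously in $p$ and $h$ (Theorems~\ref{th:A} and~\ref{th:M}). The base of the exponential is a function $\rho^2$ of $(p+1)h$, given in Definition~\ref{def:rho}. It is smaller than $4$, so the gain over all knot-independent bounds is exponential in $p$ whenever $ph$ stays bounded. Its limit on fine meshes is $\rho_\infty^2\approx 2.870$, where
\begin{equation}\label{eq:rhoinf}
\log\rho_\infty=\max_{u\ge0}\Big\{\log\frac{\pi}{2+u}+\int_0^u\frac{t+2\log(\pi/t)}{\pi^2+t^2}\,dt\Big\}.
\end{equation}
Since $\rho_\infty^2>e$, the conjectured base $e$ is too small. The law $ph^{-2}$ is confirmed for sufficiently fine meshes, and the linear growth of $\lambda_{\max}(A)$ is confirmed for $p\le 1/h$.

The proof uses several classical ideas. We express the coefficients of a spline by a contour integral version of the de Boor--Fix functionals \cite{BF}. Cauchy integrals for divided differences are also the tool in \cite{Zhong}. We estimate the integrand by a weighted maximum principle of Bernstein--Walsh type \cite{ST}. The lower bound superposes Schoenberg's exponential splines \cite{Schoenberg}. The new ingredient is an explicit conformal map, which yields both the best weight and the right superposition.

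Throughout, $C$ and $c$ denote positive constants that depend at most on $d$ and may change from line to line. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$.

Section~\ref{sec:model} defines the matrices. Section~\ref{sec:splines} proves sharp stability bounds for univariate B-splines. Section~\ref{sec:cond} derives the estimates for the stiffness and mass matrices. Section~\ref{sec:num} compares them with published computations, and Section~\ref{sec:concl} concludes.

\section{Model problem and its discretization}\label{sec:model}

We consider the Poisson equation on $\Omega=(0,1)^d$, $d\ge1$, with homogeneous Dirichlet data. Let $p\ge2$ and $n\ge1$ be integers, and put
\[
h=\frac1n,\qquad k=p+1,\qquad \nu=n+p,\qquad L=\frac{n}{2k}=\frac1{2(p+1)h}.
\]
The open uniform knot vector $t_1\le\dots\le t_{\nu+k}$ contains $0$ and $1$ with multiplicity $k$, and $h,2h,\dots,1-h$ once each. Its B-splines $N_1,\dots,N_\nu$ of degree $p$ are normalized to sum to one. They span a space $\mathcal S$. The subspace $\mathcal S_0$ of splines vanishing at both endpoints is spanned by $N_2,\dots,N_{\nu-1}$.

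Let $M_1=(\int N_jN_l)$ and $A_1=(\int N_j'N_l')$, with $2\le j,l\le\nu-1$. The Galerkin method with the tensor product basis gives the mass and stiffness matrices
\begin{equation}\label{eq:tensor}
M=M_1^{\otimes d},\qquad A=\sum_{l=1}^d M_1^{\otimes(l-1)}\otimes A_1\otimes M_1^{\otimes(d-l)}.
\end{equation}
Both are symmetric and positive definite, and $\kappa=\lambda_{\max}/\lambda_{\min}$. NURBS geometries are treated in Remark~\ref{rem:nurbs}.

\section{Splines and their stability bounds}\label{sec:splines}

In this section we map the knots affinely to $I=[-L,L]$, so that the elements have length $1/k$. We write $s=\sum_js_jN_j$ and $\bs=(s_j)$. The Euclidean norm is $|\cdot|$, the norm of $L_2(I)$ is $\|\cdot\|$, and
\[
\omega=\nu/|I|.
\]

\subsection{B-splines and their derivatives}

We recall some standard facts, valid on any interval $I$ \cite{deBoor}. The support of $N_j$ has length $\ell_j=t_{j+k}-t_j$. In terms of divided differences,
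\begin{equation}\label{eq:peano}
N_j(x)=\ell_j[t_j,\dots,t_{j+k}](\cdot-x)_+^p,\qquad \int N_jf^{(k)}=p!\,\ell_j[t_j,\dots,t_{j+k}]f.
\end{equation}
In particular $\int N_j=\ell_j/k$. The coefficients of a linear function are its values at the Greville points $\eta_j=(t_{j+1}+\dots+t_{j+p})/p$. With the B-splines $N_j^{p-1}$ of degree $p-1$,
\begin{equation}\label{eq:der}
s'=\sum_{j=2}^\nu\frac{s_j-s_{j-1}}{\eta_j-\eta_{j-1}}N_j^{p-1},\qquad
\frac{|I|}{pn}\le\eta_j-\eta_{j-1}=\int N_j^{p-1}\le\frac2\omega .
\end{equation}
Nonnegativity and the partition of unity then give
\begin{equation}\label{eq:easy}
\|s\|^2\le\sum_j\frac{\ell_j}{k}s_j^2\le\frac2\omega|\bs|^2,\qquad \|s'\|^2\le\frac{4pn}{|I|}|\bs|^2 .
\end{equation}
Define
\[
\psi_j(z)=\prod_{l=j+1}^{j+p}(z-t_l),\qquad \Psi_j(z)=\prod_{l=j}^{j+k}(z-t_l),\qquad
F(z)=k\int_I\frac{s(t)\,dt}{(z-t)^{k+1}}.
\]

\begin{lemma}\label{le:contour}
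For $s\in\mathcal S$, the function $F$ extends to the rational function $\sum_ls_l\ell_l/\Psi_l$, and
\[
s_j=-\frac1{2\pi}\int_\R(F\psi_j)(x+iy)\,dy\qquad\text{for every }x\in(t_j,t_{j+k}).
\]
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:peano} with $f(t)=1/(z-t)$. Each quotient $\psi_j/\Psi_l$ is $O(|z|^{-2})$ at infinity. Its poles all lie to the left of the line $\re z=x$ if $l<j$, and all to the right if $l>j$. In both cases its integral vanishes. For $l=j$, the function $\ell_j\psi_j/\Psi_j$ has exactly one pole to the left, with residue $-1$.
\end{proof}

\subsection{The growth rate}

\begin{definition}\label{def:rho}
For $L>0$, let $b=b(L)>0$ be the unique solution of
\[
L=\int_\R w(t)\,dt,\qquad w(t)=\frac1{\pi^2+b^2\sinh^2t}.
\]
For $u\ge0$, put
\[
B_L(u)=\log\pi+\int_0^u\frac{t+2\log(\pi/t)}{\pi^2+t^2}\,dt+\int_L^\infty\Big(\sqrt{u^2+b(\lambda)^2}-u\Big)d\lambda .
\]
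The growth rate $\rho=\rho(L)$ and the number $\Lambda$ are given by
\[
\log\rho=\begin{cases}1+\log L-2L+B_L(0),&L<1/2,\\[2pt]
\max_{u\ge0}\{B_L(u)-\log(2+u)\},&L\ge1/2,\end{cases}
\qquad\qquad \Lambda=\frac{\rho^{2p}}{\sqrt p}.
\]
\end{definition}

The last integral in $B_L$ converges by Lemma~\ref{le:map}(ii) below. The definition comes from the following map. On the strip $\Sigma=\{|\im\theta|\le\pi/2\}$, set
\[
u=b\sinh\theta,\qquad r=b\cosh\theta,\qquad Z(\theta)=\int_\R\tanh\frac{\theta-t}2\,w(t)\,dt,\qquad X=L-Z.
\]
On the upper edge $\theta=\tau+i\pi/2$ we have $u=iv$ with $v=b\cosh\tau$. There we write $Z=\xi(\tau)+iY(\tau)$.

\begin{lemma}\label{le:map}
\begin{enumerate}
\item[(i)] The function $\xi$ increases from $-L$ to $L$, and $Y=1/(\pi+v)$. The map $Z$ takes the interior of $\Sigma$ conformally onto the domain $D$ between the curves $\xi\pm iY$. We may thus regard $u$ as a function of $z=x+iy\in D$.
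\item[(ii)] We have $1/(b+2)<L<1/b$ and $L\le2\pi^{-2}\log(1+2\pi/b)$.
\item[(iii)] The function $u(z)$ has an even primitive $G(z)$, real on $(-L,L)$, such that
\begin{equation}\label{eq:Gbd}
\re G=\pi|y|-\log|y|\qquad\text{on }\partial D\setminus\{\pm L\}.
\end{equation}
For fixed $b$ and $\re\theta\to+\infty$, we have $uX\to1$ and $G=\theta+O(1)$.
\item[(iv)] For $u\ge0$ we have $G-1+uX=B_L(u)$ and $B_L'(u)=X$. For fixed $u>0$, the value $X$ increases with $L$ to $X_\infty(u)=(u+2\log(\pi/u))/(\pi^2+u^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $w$ is even, $Z=\int u\,w(t)(r+b\cosh t)^{-1}dt$. We use
\[
(\pi^2+u^2)w=1+(r^2-b^2\cosh^2t)w,\qquad \int_\R\frac{\sinh\theta\,dt}{\cosh\theta+\cosh t}=2\theta,\qquad\int_\R wb\cosh t\,dt=1
\]
to obtain $(\pi^2+u^2)Z=2\theta+Lur-u$. Taking imaginary parts on the upper edge gives $Y=1/(\pi+v)$. The same identity can be written as
\begin{equation}\label{eq:X}
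X=\frac{u+Q}{\pi^2+u^2},\qquad Q=L\pi^2-2\theta-\tfrac12Lb^2(1-e^{-2\theta}).
\end{equation}
Next, $Z'=\int w(t)(1+\cosh(\theta-t))^{-1}dt$. On $\Sigma$ we have $\re\cosh\theta\ge0$ and $|1+\cosh\theta|=\cosh\re\theta+\cos\im\theta$. Hence
\begin{equation}\label{eq:Zp}
\tfrac14\int_\R w(t)\sech^2(\re\theta-t)\,dt\le\re Z'(\theta)\le|Z'(\theta)|\le\min\{L,1/\pi\}.
\end{equation}
As $\re Z'>0$, the map $Z$ is injective on the convex set $\Sigma$, and $\xi'>0$. Moreover $Z\to\pm L$ as $\re\theta\to\pm\infty$, and $\im Z$ has the sign of $\im\theta$. The image is therefore the Jordan domain $D$.

(ii) The definition of $Z$ gives $Y=w*\sech$. Integrating, we get
\begin{equation}\label{eq:L}
L=\frac1\pi\int_\R\frac{d\tau}{\pi+b\cosh\tau}=\int_\R\frac1{b+\pi\sech\tau}\,\frac{\sech\tau}{\pi}\,d\tau .
\end{equation}
The mean of $\pi\sech\tau$ under the probability density $\pi^{-1}\sech\tau$ is $2$. Jensen's inequality gives the lower bound, and $L<1/b$ is clear. The last bound follows from $\cosh\tau\ge e^{|\tau|}/2$.

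(iii) The function $u(z)$ is odd, so its primitives are even. Along the upper edge, $\frac d{d\tau}\re G=-vY'=(\pi-1/Y)Y'$. A suitable real constant of integration thus gives \eqref{eq:Gbd}. By \eqref{eq:X}, both $uX$ and $rX$ equal $1+O(|\theta|e^{-\re\theta})$. Since $d(G+uX)=X\,du=rX\,d\theta$, the asymptotic statements follow.

(iv) Substitute $\zeta=b\sinh t$ and put $r_\zeta=\sqrt{\zeta^2+b^2}$. Then
\[
L=\int_\R\frac1{r_\zeta}\frac{d\zeta}{\pi^2+\zeta^2},\qquad
X=\int_\R\Big(\frac1{r_\zeta}-\frac u{r_\zeta(r+r_\zeta)}\Big)\frac{d\zeta}{\pi^2+\zeta^2}.
\]
At fixed $u$, the $b$-derivative of the bracket is $(1-u/r)\,\partial_b(1/r_\zeta)$. Hence $\partial_LX=1-u/r>0$. As $b\downarrow0$, the bracket increases to $1/(u+|\zeta|)$, and so $X$ increases to $X_\infty(u)$. It follows that
\[
X=X_\infty(u)-\int_L^\infty\Big(1-\frac{u}{\sqrt{u^2+b(\lambda)^2}}\Big)d\lambda=B_L'(u).
\]
It remains to compare $G-1+uX$ with $B_L$ at $u=0$. The harmonic function $\re G$ grows linearly in $\Sigma$, so Poisson's formula for the strip applies. With \eqref{eq:Gbd}, $\pi Y=1-vY$ and \eqref{eq:L}, it gives
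\begin{equation}\label{eq:G0}
G(0)-1=\frac1\pi\int_\R\log(\pi+b\cosh\tau)\sech\tau\,d\tau-bL .
\end{equation}
By \eqref{eq:L}, the $b$-derivative of the right side is $-b\,dL/db$. Its limit as $b\to0$ is $\log\pi$. Therefore it equals $B_L(0)$.
\end{proof}

The half-height of $D$ is $\delta=1/(\pi+b)$. By (ii),
\begin{equation}\label{eq:delta}
\delta\le L,\qquad \delta\asymp\min\{1,L\},\qquad k\delta\gtrsim1,\qquad\omega\asymp k/\delta .
\end{equation}
For real $z\in(-L,L)$, define the even functions
\[
\chi(z)=\min\{L-|z|,1/2\},\qquad E(z)=\log\chi(z)-2\chi(z)+G(z).
\]
If $m_j$ denotes the midpoint of the support of $N_j$, then $\ell_j=2\chi(m_j)$. The quantity $e^{kE(m_j)}$ will control the coefficient $s_j$, so we need to locate the maximum of $E$.

\begin{lemma}\label{le:peak}
There is a point $z_*=Z(\theta_*)\in[0,L)$, equal to $0$ if $L\le1/2$, with the following properties.
\begin{enumerate}
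\item[(i)] We have $E(z_*)=\log\rho$, $0\le u(z_*)<2$ and $\chi(z_*)\asymp\delta$. If $L\ge1/2$, then $\chi(z_*)>1/4$.
\item[(ii)] For all $\tau$, $Y(\tau)\gtrsim\delta e^{-|\tau-\theta_*|}$ and $\xi'(\tau)\gtrsim\delta e^{-2|\tau-\theta_*|}$.
\item[(iii)] The image of $\{|\theta-\theta_*|<1\}$ contains a disc $\Delta=\{|z-z_*|\le c\delta\}$ on which $|u''(z)|\lesssim\delta^{-3}$. At the real points of $\Delta$, $u'(z)\asymp\delta^{-2}$.
\item[(iv)] For $0\le z<L$, $E(z)\le\log\rho-c\min\{1,(z-z_*)^2/\delta^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\theta\ge0$ and $\phi=1-(2+u)X$. Then $E'=u$ where $X>1/2$, and $E'=-\phi/X$ where $X<1/2$. By \eqref{eq:X},
\[
\phi=\frac{(2+u)\,q}{\pi^2+u^2},\qquad q=\frac{\pi^2+4}{2+u}-2-Q,\qquad
\frac{dq}{d\theta}\ge2-\frac{(\pi^2+4)\,r}{(2+u)^2}.
\]
Suppose that $b\le0.57$. Since $(2+u)^4\ge16+56u^2$ and $r^2=b^2+u^2$, we have $r/(2+u)^2\le0.57/4$. Thus
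\begin{equation}\label{eq:q}
dq/d\theta\ge0.02\qquad\text{if }b\le0.57 .
\end{equation}
For $b<\pi$, the integral \eqref{eq:L} equals $2\operatorname{arcosh}(\pi/b)/(\pi\sqrt{\pi^2-b^2})$. At $b=0.57$ this is $0.4928\ldots$, so \eqref{eq:q} covers all $L\ge0.493$.

Let $L\ge1/2$. At $u=0$ we have $\phi=1-2L\le0$. At $u=2$ we have $\phi>0$, because $X<X_\infty(2)<0.21$. By \eqref{eq:q}, $\phi$ has exactly one zero $\theta_*\ge0$. Its values $u_*$ and $X_*$ satisfy $u_*<2$ and $X_*=1/(2+u_*)\in(1/4,1/2]$. Lemma~\ref{le:map}(iv) gives $E(z_*)=B_L(u_*)-\log(2+u_*)$. The derivative of $B_L(u)-\log(2+u)$ is $-\phi/(2+u)$, so this value is $\log\rho$. For $L=1/2$ we get $\theta_*=0$ and $\phi\ge0$.

Let $L<1/2$. Since $X$ increases with $L$ at fixed $u$, we have $\phi>0$. We take $\theta_*=0$, and $E(0)=\log\rho$ by Lemma~\ref{le:map}(iv). This proves (i). In both cases $E$ increases on $[0,z_*]$ and decreases on $[z_*,L)$.

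(ii) We claim that $r_*=b\cosh\theta_*\asymp1/\delta$. If $L\le1/2$, this follows from $r_*=b\ge b(1/2)$. If $L\ge1/2$, then $\delta\asymp1$ and $r_*\le3$. In addition $r_*\gtrsim1$, because
\[
\frac12\ge X_*=\int_\R\frac{2w(t)\,dt}{1+e^{\theta_*-t}}\ge\int_{\theta_*}^\infty w(t)\,dt\ge\int_0^\infty\frac{dt}{\pi^2+r_*^2e^{2t}}.
\]
The inequality $b\cosh\tau\le r_*e^{|\tau-\theta_*|}$ now gives the bound for $Y$. For $|t-\theta_*|\le\delta$ we have $|b\sinh t|\le u_*+er_*\delta\lesssim1$, and hence $w(t)\gtrsim1$. So \eqref{eq:Zp} yields
\[
\delta e^{-2|\re\theta-\theta_*|}\lesssim\re Z'(\theta)\le|Z'(\theta)|\lesssim\delta .
\]
This contains the bound for $\xi'$.

(iii) Koebe's one-quarter theorem provides a disc of radius comparable to $\delta$. On it $|u|\lesssim1/\delta$. After halving the radius, Cauchy's estimate bounds $u''$. At real points, $u'(z)=r/Z'\asymp\delta^{-2}$.

(iv) By the monotonicity of $E$ on both sides of $z_*$, it suffices to consider $|z-z_*|\le c_1\delta$ with a small constant $c_1$.

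If $b>0.57$, then $z_*=0$ and $E'(0+)=-(1-2L)/L\le-c/\delta$. Also $|E''|\lesssim\delta^{-2}$ near $0$. Hence $E'\le-c/(2\delta)$ on $(0,c_1\delta]$, which suffices.

If $b\le0.57$, then $\delta\asymp1$. Near $z_*$ we have $X\asymp1$, $u\lesssim1$ and $|\theta-\theta_*|\asymp|z-z_*|$. By \eqref{eq:q}, $|E'(z)|\gtrsim|z-z_*|$ wherever $X<1/2$. This proves the claim for $z\ge z_1:=L-1/2$. For $0\le z<z_1$ we have $E'=u\ge0$ and $E''=u'\gtrsim1$. Therefore $E(z_1)-E(z)\gtrsim(z_1-z)^2$, and we add this to the bound at $z_1$.
\end{proof}

\begin{lemma}\label{le:rho}
The function $\rho(L)$ is continuous and strictly decreasing. With $\rho_\infty$ from \eqref{eq:rhoinf},
\[
\log\rho=\log2-O(L^2)\quad(L\to0),\qquad 0<\log\rho-\log\rho_\infty\lesssim e^{-\pi^2L/2}\quad(L\ge1/2).
\]
Moreover $\rho_\infty^2>e$.
\end{lemma}

\begin{proof}
The two formulas for $\rho$ agree at $L=1/2$, where $u_*=0$. For $L<1/2$ we have $(\log\rho)'=1/L-2-b$, which is negative by Lemma~\ref{le:map}(ii). This derivative is $O(L)$, since \eqref{eq:L} gives $L=b^{-1}-2b^{-2}+O(b^{-3})$. By \eqref{eq:G0}, $B_L(0)=\log(2b)-1+o(1)$ as $L\to0$. Hence $\rho(0+)=2$.

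For $L\ge1/2$, the last term of $B_L(u)$ is positive and strictly decreasing in $L$. It is at most $\int_L^\infty b(\lambda)\,d\lambda\lesssim e^{-\pi^2L/2}$, by Lemma~\ref{le:map}(ii). Finally, the choice $u=1/2$ in \eqref{eq:rhoinf} shows that
\[
\log\rho_\infty\ge\log\frac{2\pi}5+\frac{9/8+\log2\pi}{\pi^2+1/4}>0.52 .\qedhere
\]
\end{proof}

Numerically, the maximum in \eqref{eq:rhoinf} is attained at $u\approx0.582$, and $\log\rho_\infty\approx0.5271$.

\subsection{Upper bounds for the coefficients}

Let $\mathcal N(s)=\|s\|$. If $s\in\mathcal S_0$, the next two lemmas also hold with the alternative choice $\mathcal N(s)=\omega^{-1}\|s'\|$. Put
\[
\sigma(z)=\sin\pi k(z+L),\qquad T=F\sigma e^{-kG},\qquad g(\theta)=(1+\cosh(\theta-\theta_*))^{-6}.
\]
The function $g$ is positive on $\R$, and $|g|\asymp e^{-6|\re\theta-\theta_*|}$ on $\Sigma$.

\begin{lemma}\label{le:T}
We have $|T|\lesssim k^{5/2}\|s\|$ in $D$, and $|T|\lesssim\sqrt{k/\delta}\,\mathcal N(s)$ in $\Delta$.
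\end{lemma}

\begin{proof}
The zeros of $\sigma$ cancel the simple poles of $F$ at the interior knots. The poles at $\pm L$ have order at most $k$. By Lemma~\ref{le:map}(iii), $T$ is therefore analytic and bounded in $D$. Since $|\sigma|\le e^{\pi k|y|}$, \eqref{eq:Gbd} gives $|T|\le|y|^k|F|$ on $\partial D\setminus\{\pm L\}$.

From the definition of $F$ we get $|y|^k|F|\le\pi k\|s\|_\infty$. The Legendre expansion on each element gives $\|s\|_\infty\le k^{3/2}\|s\|$. The first claim now follows from the maximum principle.

Let $\Phi(t)=(1+t^2/\delta^2)^{-k/2}$, so that $\|\Phi\|_{L_1(\R)}\asymp\delta/\sqrt k$. Extend $s$ by zero. For $0<|y|\le\delta$,
\[
|y|^{k+1}|F(x+iy)|\le S(x),\qquad S=k\,|s|*\Phi .
\]
If $s\in\mathcal S_0$, then $F(z)=-\int s'(t)(z-t)^{-k}dt$, and we may take $S=\delta\,|s'|*\Phi$ instead. In either case $\|S\|_{L_2(\R)}\lesssim\delta\sqrt k\,\mathcal N(s)$. Apply Cauchy's formula in $\Sigma$ to $g\cdot(T\circ Z)$. For $z\in\Delta$, the Cauchy--Schwarz inequality and Lemma~\ref{le:peak}(ii) give
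\[
|T(z)|\lesssim\int_\R e^{-6|\tau-\theta_*|}\frac{S(\xi)}{Y}\,d\tau
\le\|S\|_{L_2(\R)}\Big(\int_\R\frac{e^{-12|\tau-\theta_*|}}{Y^2\xi'}\,d\tau\Big)^{1/2}\lesssim\delta^{-3/2}\|S\|_{L_2(\R)}.\qedhere
\]
\end{proof}

We next estimate $\psi_j/\sigma$. Fix $j$, and write $a=t_j$ and $a'=t_{j+k}$. Let $k\alpha$ and $k\beta$ be the multiplicities of $a$ and $a'$ as zeros of $\psi_j$. Then $\alpha+\beta+\ell_j=1$. Also, $\alpha>0$ only if $a=-L$, and $\beta>0$ only if $a'=L$. The reflection formula for the Gamma function gives
\[
\Big|\frac{\psi_j}\sigma\Big|=\frac{k^{1-k\ell_j}}\pi|z-a|^{k\alpha}|a'-z|^{k\beta}\,\big|\Gamma(k(z-a))\,\Gamma(k(a'-z))\big|.
\]
By Stirling's formula, uniformly for $a+\frac1{4k}\le\re z\le a'-\frac1{4k}$,
\begin{equation}\label{eq:stirling}
\Big|\frac{\psi_j}\sigma\Big|\asymp\frac{e^{k\re P_j(z)}}{|(z-a)(a'-z)|^{1/2}},
\end{equation}
where
\[
P_j(z)=(\alpha+z-a)\log(z-a)+(\beta+a'-z)\log(a'-z)-\ell_j .
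\]
Put $f_j=P_j+G$. Then $f_j(m_j)=E(m_j)$.

\begin{lemma}\label{le:coef}
There are numbers $\gamma_j\in[0,1]$, independent of $s$, such that $\sum_j\gamma_j^{2/3}\lesssim\sqrt k$ and
\[
|s_j|\lesssim\delta^{-1/2}\rho^k\big(\gamma_j\,\mathcal N(s)+e^{-ck}\|s\|\big),\qquad 1\le j\le\nu .
\]
\end{lemma}

\begin{proof}
By reflection, it suffices to treat the indices with $m_j\ge0$.

\emph{Step 1: $\re f_j(x+iy)$ is nonincreasing in $|y|$ inside $D$.} For $y>0$,
\[
-\partial_y\re f_j=\im f_j'=\im u+\pi-\int_a^{a'}\frac{y\,dt}{|z-t|^2}-\frac{\alpha y}{|z+L|^2}-\frac{\beta y}{|z-L|^2}.
\]
We regard this as a harmonic function of $\theta$ in $0<\im\theta<\pi/2$. There $\im u\ge0$ and the integral is at most $\pi$. So the lower limit of $\im f_j'$ on the real axis is nonnegative. On the upper edge $\im u+\pi=1/y$, while the three subtracted terms add up to at most $(\ell_j+\alpha+\beta)/y=1/y$. By Lemma~\ref{le:map}(iii), the negative part of $\im f_j'$ is $O(e^{|\re\theta|})$. This is below the critical growth $e^{2|\re\theta|}$ for a strip of width $\pi/2$. The Phragm\'en--Lindel\"of principle gives $\im f_j'\ge0$.

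\emph{Step 2: choice of the line of integration.} We have $f_j''(m_j)=K(m_j)$, where
\[
K=\frac{4\chi-1}{\chi^2}+u' .
\]
If $L\ge1/2$, then $K(z_*)\ge u'(z_*)\gtrsim\delta^{-2}$ by Lemma~\ref{le:peak}. If $L<1/2$, then $Z'(0)\le L/2$ and $bL>1-2L$. Hence $K(0)\ge(4L-1+2bL)/L^2\ge L^{-2}\gtrsim\delta^{-2}$.

Call $j$ \emph{near} if $|m_j-z_*|\le\epsilon\delta$, where $\epsilon$ is a small absolute constant. Consider the disc $|z-z_*|\le3\epsilon\delta$. For small $\epsilon$ it lies in $\Delta$, and $K$ has Lipschitz constant $O(\delta^{-3})$ on its real diameter. For near $j$ we also have $|z-a|\asymp|a'-z|\asymp\delta$ and $|f_j'''|\lesssim\delta^{-3}$ on this disc. We can therefore fix $\epsilon$ so that
\begin{equation}\label{eq:fpp}
\re f_j''(z)\asymp\delta^{-2}\qquad\text{for near $j$ and }|z-z_*|\le3\epsilon\delta .
\end{equation}

Call $j$ \emph{central} if the support of $N_j$ is all of $I$. This requires $L\le1/2$, and then $m_j=z_*=0$. For noncentral $j$, put $x_j=m_j$. These midpoints are at least $1/(2k)$ apart, and $f_j(x_j)=E(m_j)$ is bounded by Lemma~\ref{le:peak}(iv).

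For central $j$ we have $f_j(0)=\log\rho$ and $f_j'(0)=(\alpha-\beta)/L$. Put $x_j=-\epsilon'\delta(\alpha-\beta)$, with a sufficiently small absolute constant $\epsilon'\le\min\{\epsilon,1/2\}$. Taylor's formula, \eqref{eq:fpp} and $L\asymp\delta$ give $f_j(x_j)\le\log\rho-c(\alpha-\beta)^2$. The numbers $k(\alpha-\beta)$ are distinct integers for distinct central indices.

Set $\gamma_j=e^{kf_j(x_j)}\rho^{-k}$ for near $j$, and $\gamma_j=0$ otherwise. Then $\gamma_j\le1$, and since $\delta\le1$,
\[
\sum_j\gamma_j^{2/3}\lesssim\sum_{l\in\mathbb Z}e^{-cl^2/k}\lesssim\sqrt k .
\]

\emph{Step 3: integration.} We apply Lemma~\ref{le:contour} on the line $\re z=x_j$, where \eqref{eq:stirling} is valid. By symmetry we consider $y\ge0$ only. Inside $D$,
\[
|F\psi_j|\asymp|T|\,|(z-a)(a'-z)|^{-1/2}e^{k\re f_j}.
\]
Let $j$ be near and $y\le\epsilon\delta$. Then \eqref{eq:fpp} gives $\re f_j(x_j+iy)\le f_j(x_j)-cy^2/\delta^2$. By Lemma~\ref{le:T}, this segment contributes at most
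\[
C\sqrt{k/\delta}\;\mathcal N(s)\,\delta^{-1}\gamma_j\rho^k\,\frac\delta{\sqrt k}=C\delta^{-1/2}\gamma_j\rho^k\mathcal N(s).
\]
On the rest of the line inside $D$ we have $\re f_j\le\log\rho-c$, by Step~1. If $j$ is not near, the same holds on the whole part inside $D$, by Step~1 and Lemma~\ref{le:peak}(iv). These parts contribute at most $Ck^{7/2}e^{-ck}\rho^k\|s\|$.

Let $\hat z=x_j+i\hat y$ be the point where the line leaves $D$. The Cauchy--Schwarz inequality gives $|F|\lesssim ky^{-k-1/2}\|s\|$, and $|\psi_j|/y^p$ is nonincreasing in $y$. Hence
\[
\int_{\hat y}^\infty|F\psi_j|\,dy\lesssim k\|s\|\,\hat y^{1/2}\,|\psi_j(\hat z)|\,\hat y^{-k}.
\]
By \eqref{eq:Gbd}, $\hat y^{-k}\le e^{k\re G(\hat z)}/|\sigma(\hat z)|$. So \eqref{eq:stirling} bounds this integral by $Ck^2e^{-ck}\rho^k\|s\|$. The powers of $k$ are absorbed by decreasing $c$.
\end{proof}

\begin{theorem}\label{th:upper}
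For all $p\ge2$, $n\ge1$ and $s\in\mathcal S$,
\begin{equation}\label{eq:upper}
|\bs|^2\lesssim\omega\Lambda\|s\|^2,\qquad |\bs|^2\lesssim\omega^{-1}\Lambda\|s'\|^2+\omega\|s\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $n\le k^2$, so that $\nu\le2k^2$. Since $\delta^{-1}\sqrt k\rho^{2k}\asymp\omega\Lambda$, Lemma~\ref{le:coef} gives
\[
|\bs|^2\lesssim\omega\Lambda\big(\mathcal N(s)^2+e^{-ck}\|s\|^2\big).
\]
This proves the first inequality. For $s\in\mathcal S_0$ we have $\|s\|\le|I|\,\|s'\|=\nu\omega^{-1}\|s'\|$. The alternative choice of $\mathcal N$ then gives $|\bs|^2\lesssim\omega^{-1}\Lambda\|s'\|^2$.

For general $s$, subtract the linear interpolant of its endpoint values. This does not increase $\|s'\|$. The sum of the squared coefficients of the interpolant is at most
\[
\nu\|s\|_\infty^2\le2\nu\big(|I|^{-1}\|s\|^2+|I|\,\|s'\|^2\big)=2\omega\|s\|^2+2\nu^2\omega^{-1}\|s'\|^2 .
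\]
By Lemma~\ref{le:rho}, $\nu^2\lesssim\Lambda$. The second inequality follows.

Now let $n>k^2$. Cover $I$ by windows of $k^2$ consecutive elements, so that every support lies in some window and every element lies in at most three. If a window contains the support of $N_j$, then $s_j$ is also a coefficient of the restriction of $s$, expanded in the B-splines of the open knot vector of the window. Indeed, the de Boor--Fix functional for $s_j$ depends only on $\psi_j$ and on one polynomial piece of $s$ inside that support \cite{BF}. Both $I$ and the windows have $\omega\asymp k$. A window has parameter $k/2$ in place of $L$, and $\rho(k/2)^k\asymp\rho_\infty^k\asymp\rho(L)^k$ by Lemma~\ref{le:rho}. Summing \eqref{eq:upper} over the windows completes the proof.
\end{proof}

\subsection{A nearly extremal spline}

The next theorem shows that $\Lambda$ cannot be replaced by a quantity of smaller order.

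\begin{theorem}\label{th:lower}
For all $p\ge2$ and $n\ge1$ there is a nonzero $s\in\mathcal S_0$ with
\begin{equation}\label{eq:lower}
|\bs|^2\gtrsim\omega\Lambda\big(\|s\|^2+\omega^{-2}\|s'\|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
If $k$ is below any fixed bound, $s=N_2$ will do by \eqref{eq:easy}. So we may assume that $k$ is large.

\emph{Step 1: construction.} For real $u$, consider the real-valued exponential spline
\[
e_u(x)=e^{kux}\sum_{l\text{ odd}}\frac{e^{i\pi lk(x+L)}}{(u+i\pi l)^k}.
\]
By Poisson summation, $e_u^{(k)}$ is a sum of point masses on $-L+k^{-1}\mathbb Z$. Hence $e_u|_I\in\mathcal S$, and the jump of $e_u^{(p)}$ at an interior knot $x$ is $\pm k^pe^{kux}$. Since $e_u(x+1/k)=-e^ue_u(x)$, the value of $e_u^{(p)}$ at the centre $x$ of an element is $\pm k^pe^{kux}/(2\cosh\frac u2)$. In both formulas the sign does not depend on $u$.

Let $H=G-1-uZ$. Then $dH/du=-Z$, and \eqref{eq:Gbd} gives $\re H=\log(\pi+v)$ on the upper edge of $\Sigma$. With $u=b\sinh\theta$, define
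\[
s^0(x)=\int_\R e^{kH}g(\theta)\,e_u(x)\,du .
\]
We have $H+ux=G-1+uX-(L-x)u$, and $H$ is even. So Lemma~\ref{le:map}(iii) gives $\re(H+ux)\le|\re\theta|+O(1)$ on $\Sigma$, for fixed $b$ and uniformly in $x\in I$. Together with the decay of $g$, this shows that the sum and the integral converge absolutely and uniformly on $I$. Thus $s^0\in\mathcal S$.

\emph{Step 2: norms.} In a term with $l>0$ we move the path of integration to the upper edge of $\Sigma$. This is justified by the same growth bound, because $|u+i\pi l|\ge\max\{|u|,\pi\}$ for $0\le\im\theta\le\pi/2$. The term becomes
\[
e^{i\pi lk(x+L)}\int_\R e^{ikvx}a_l(\tau)\,v'(\tau)\,d\tau,\qquad |a_l|=|g|\,\big(1+\pi(l-1)Y\big)^{-k}.
\]
The terms with $l<0$ are the complex conjugates. Bernoulli's inequality, Lemma~\ref{le:peak}(ii) and $p\delta\gtrsim1$ give
\[
\big(1+\pi(l-1)Y\big)^{-p}\le\big(1+\tfrac\pi2p(l-1)Y\big)^{-2}\lesssim l^{-2}e^{2|\tau-\theta_*|}.
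\]
Differentiation in $x$ multiplies $a_l$ by $ik(\pi l+v)=ik(1+\pi(l-1)Y)/Y$. We conclude that
\[
|a_l|+\omega^{-1}k(\pi l+v)|a_l|\lesssim l^{-2}e^{-3|\tau-\theta_*|},\qquad |v'|\lesssim\delta^{-1}e^{|\tau-\theta_*|}.
\]
On each of the half-lines $\tau>0$ and $\tau<0$, the integral is a Fourier integral in $v$, evaluated at $kx$. We use Plancherel's theorem for the $L_2$ norms and the triangle inequality for the maximum norm. Summing over $l$ gives
\begin{equation}\label{eq:s0}
\|s^0\|+\omega^{-1}\|(s^0)'\|\lesssim(k\delta)^{-1/2},\qquad\|s^0\|_\infty\lesssim\delta^{-1}.
\end{equation}

\emph{Step 3: the coefficients are large.} Choose a support midpoint $x_0=m_{j_0}$ with $|x_0-z_*|\le1/k$. If $L\le1/2$, take a central index, so that $x_0=z_*=0$. By Lemma~\ref{le:peak}, $e^{kE(x_0)}\asymp\rho^k$, $\ell_{j_0}\asymp\delta$, and $u_0=u(x_0)$ is bounded. There are two cases.
\begin{itemize}
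\item If $x_0$ is a knot, let $\mathcal L(s)$ be the jump of $s^{(p)}/p!$ at $x_0$, and put $\mu=1$.
\item If $x_0$ is the centre of an element, let $\mathcal L(s)=s^{(p)}(x_0)/p!$, and put $\mu=\min\{1,\delta\sqrt k\}$.
\end{itemize}
By Step~1, $\mathcal L(s^0)$ is the integral of a function of constant sign. The function $u\mapsto H+ux_0$ is stationary at $u_0$, with value $G(x_0)-1$. Its second derivative is $-1/u'(z)$, which has size $\delta^2$ for $|u-u_0|\le c/\delta$ by Lemma~\ref{le:peak}(iii). We restrict the integral to $|u-u_0|\le c\mu/(\delta\sqrt k)$. There $g\asymp1$, and in the second case also $\cosh(u/2)\asymp1$. Since $k^pe^{-k}/p!\asymp k^{-1/2}$, we obtain
\begin{equation}\label{eq:Ls0}
|\mathcal L(s^0)|\gtrsim\frac\mu{k\delta}\,e^{kG(x_0)}.
\end{equation}

The set $J=\{j:\mathcal L(N_j)\ne0\}$ has at most $k+1$ elements. By \eqref{eq:peano}, $N_j^{(p)}(x)/p!$ is $(-1)^p\ell_j$ times the sum of the residues of $1/\Psi_j$ to the right of $x$. For $j\in J$, the two cases therefore give
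\[
|\mathcal L(N_j)|=\frac{\ell_j}{|\Psi_j'(x_0)|}\qquad\text{and}\qquad
|\mathcal L(N_j)|\le\frac{\ell_j}{2\pi}\int_\R\frac{dy}{|\Psi_j(x_0+iy)|},
\]
respectively. The knots of $N_{j_0}$ are $k+1$ knots nearest to $x_0$. Hence $|\Psi_j|\ge|\Psi_{j_0}|$ on the line $\re z=x_0$. By \eqref{eq:stirling}, $|\Psi_{j_0}/\sigma|\asymp\delta e^{kP_{j_0}}$ at $x_0$. In the first case $|\sigma'(x_0)|=\pi k$. In the second case $|\sigma(x_0)|=1$, and
\[
\frac{|\Psi_{j_0}(x_0+iy)|}{|\Psi_{j_0}(x_0)|}\ge\max\{1+4k^2y^2,\ 1+2ky^2/\ell_{j_0}^2\}.
\]
Here the first bound uses the two knots adjacent to $x_0$, and the second uses all $k+1$ knots. As $\ell_j\lesssim\delta$, both cases yield $|\mathcal L(N_j)|\lesssim\mu k^{-1}e^{-kP_{j_0}(x_0)}$. Comparison with \eqref{eq:Ls0} shows that
\begin{equation}\label{eq:l1}
\sum_{j\in J}|s_j^0|\gtrsim\delta^{-1}e^{kE(x_0)}\asymp\delta^{-1}\rho^k .
\end{equation}

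\emph{Step 4: boundary values.} Let $\varphi\in\mathcal S$ have the coefficients $\varphi_j=(1-\omega(\eta_j+L))_+$. Then $\varphi(-L)=1$ and $\varphi(L)=0$. By \eqref{eq:der}, $-\omega\le\varphi'\le0$, and so $\|\varphi'\|^2\le\omega$. We have $\ell_j/k\le\eta_{j+1}-\eta_{j-1}$, with $\eta_0=-L$. Summing over the indices with $\varphi_j>0$ and using \eqref{eq:der} and \eqref{eq:easy}, we get $\|\varphi\|^2\le6/\omega$. Put
\[
s(x)=s^0(x)-s^0(-L)\varphi(x)-s^0(L)\varphi(-x).
\]
Then $s\in\mathcal S_0$, and \eqref{eq:s0} gives $\|s\|+\omega^{-1}\|s'\|\lesssim(k\delta)^{-1/2}$. Each coefficient has changed by $O(1/\delta)$. Since $k$ is large and $\rho^2>e$, \eqref{eq:l1} remains true for $s$.

\emph{Step 5: the Euclidean norm.} Let $V=\rho^k/(\delta\sqrt k)$. We have shown that $\sum_J|s_j|\gtrsim\sqrt k\,V$. Lemma~\ref{le:coef} gives $\sum_J|s_j|^{2/3}\lesssim\sqrt k\,V^{2/3}$. By H\"older's inequality,
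\[
|\bs|^2\ge\frac{\big(\sum_J|s_j|\big)^4}{\big(\sum_J|s_j|^{2/3}\big)^3}\gtrsim\sqrt k\,V^2\asymp\frac{\omega\Lambda}{k\delta}.
\]
Together with the norm bounds of Step~4, this proves \eqref{eq:lower}.
\end{proof}

\section{Estimates of the condition numbers}\label{sec:cond}

The inequalities \eqref{eq:upper} and \eqref{eq:lower} are invariant under affine maps of the interval, because $\omega=\nu/|I|$. We now return to $I=[0,1]$, where $\omega=\nu$. We treat the stiffness matrix in Section~\ref{sec:A} and the mass matrix in Section~\ref{sec:M}.

\subsection{Stiffness matrix}\label{sec:A}

The following theorem is the main result.

\begin{theorem}\label{th:A}
Let $d\ge1$, $p\ge2$ and $h=1/n$, and let $A$ be the stiffness matrix \eqref{eq:tensor} for the open uniform knot vector. Let $\nu=n+p$, and let $\rho$ and $\Lambda$ be given by Definition~\ref{def:rho} with $L=1/(2(p+1)h)$. Then
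\[
\lambda_{\max}(A)\asymp pn\,\nu^{1-d},\qquad\lambda_{\min}(A)\asymp\nu^{-d}\min\{1,\nu^2\Lambda^{-d}\},
\]
and
\[
\kappa(A)\asymp\frac{p(1+ph)}{h^2}+\frac{p^{1-d/2}}{1+ph}\,\rho^{2pd}.
\]
The constants depend only on $d$.
\end{theorem}

We prove the eigenvalue estimates in the next two lemmas. Their quotient is $\kappa(A)\asymp pn(\nu+\Lambda^d/\nu)$, which is the stated formula.

\begin{lemma}\label{le:max}
We have $\lambda_{\max}(M_1)\asymp1/\nu$, $\lambda_{\max}(A_1)\asymp pn$ and $\lambda_{\max}(A)\asymp pn\,\nu^{1-d}$.
\end{lemma}

\begin{proof}
The univariate upper bounds are \eqref{eq:easy}. For $\bs=(0,1,\dots,1,0)$ we have $\|s\|\ge\int s=1-2/(nk)\ge1/3$. Hence $\lambda_{\max}(M_1)\ge1/(9\nu)$.

On the first element, $N_2^{p-1}=(1-nx)^{p-1}$ and $N_3^{p-1}\le1-N_2^{p-1}$. By \eqref{eq:der},
\[
N_2'(x)\ge pn\big(2(1-nx)^{p-1}-1\big)\ge pn/2\qquad\text{for }0\le x\le1/(4pn).
\]
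Thus $\lambda_{\max}(A_1)\ge\|N_2'\|^2\ge pn/16$. Finally, $A$ is a sum of $d$ positive definite matrices, each with largest eigenvalue $\lambda_{\max}(A_1)\lambda_{\max}(M_1)^{d-1}$.
\end{proof}

\begin{lemma}\label{le:min}
We have $\lambda_{\min}(A)\asymp\nu^{-d}\min\{1,\nu^2\Lambda^{-d}\}$.
\end{lemma}

\begin{proof}
In the ordering of symmetric matrices, Theorem~\ref{th:upper} gives
\[
\mathrm{Id}\preceq C\nu\Lambda M_1,\qquad \mathrm{Id}\preceq C\nu^{-1}\Lambda A_1+C\nu M_1 .
\]
Apply the second inequality to the first factor of $\mathrm{Id}^{\otimes d}$. In the term containing $A_1$, bound all remaining factors by the first inequality. In the other term, repeat the procedure with the next factor. Since $\Lambda\gtrsim1$, after $d$ steps we obtain
\[
\mathrm{Id}^{\otimes d}\preceq C\nu^{d-2}\Lambda^dA+C\nu^dM .
\]
Friedrichs' inequality gives $M\preceq A$, and the lower bound follows.

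For the upper bound we use two test functions. The $d$-fold tensor power of the spline in Theorem~\ref{th:lower} has Rayleigh quotient at most $C\nu^2(\nu\Lambda)^{-d}$. Next, let $s_j=\min\{\eta_j,1-\eta_j\}$. Then $s\in\mathcal S_0$, $|s|\le1$ and $|s'|\le1$. Consecutive Greville points are at most $2/\nu$ apart, so $|\bs|^2\gtrsim\nu$. The tensor power of this spline has Rayleigh quotient at most $C\nu^{-d}$.
\end{proof}

At the two ends of the range of mesh sizes, Lemma~\ref{le:rho} removes the dependence of the base on $h$.

\begin{corollary}\label{co:ends}
Under the assumptions of Theorem~\ref{th:A},
\[
\kappa(A)\asymp\begin{cases}
ph^{-2}+p^{1-d/2}\rho_\infty^{2pd},& h^{-1}\ge(p+1)\log(p+1),\\[2pt]
h^{-1}p^{-d/2}4^{pd},& h^{-1}\le\sqrt p .
\end{cases}
\]
\end{corollary}

\begin{proof}
In the first case $pe^{-\pi^2L/2}\lesssim1$, so $\rho^p\asymp\rho_\infty^p$. In the second case $pL^2\lesssim1$, so $\rho^p\asymp2^p$.
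\end{proof}

\begin{remark}
For fixed $h$, the bound $p^{2d+2}4^{pd}$ of \cite{GTD} is thus too large by a factor of order $p^{2+5d/2}$. For $d=2$, Lemma~\ref{le:max} reads $\lambda_{\max}(A)\asymp\min\{p,1/h\}$. The linear growth conjectured in \cite{GTD} therefore holds until $p$ reaches $1/h$, and then stops.
\end{remark}

\subsection{Mass matrix}\label{sec:M}

\begin{theorem}\label{th:M}
Under the assumptions of Theorem~\ref{th:A},
\[
\lambda_{\max}(M)\asymp\nu^{-d},\qquad\lambda_{\min}(M)\asymp(\nu\Lambda)^{-d},\qquad\kappa(M)\asymp p^{-d/2}\rho^{2pd}.
\]
The same estimates hold if the boundary B-splines are included in $M$.
\end{theorem}

\begin{proof}
The extreme eigenvalues of $M$ are the $d$th powers of those of $M_1$. Lemma~\ref{le:max} gives $\lambda_{\max}(M_1)\asymp1/\nu$. Theorems~\ref{th:upper} and~\ref{th:lower} give $\lambda_{\min}(M_1)\asymp1/(\nu\Lambda)$. The inequalities \eqref{eq:easy} and \eqref{eq:upper} hold on all of $\mathcal S$, and the test functions lie in $\mathcal S_0$. The argument therefore covers both versions of the matrix.
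\end{proof}

\begin{remark}
Since $\rho^2>\rho_\infty^2>e$, the quotient $\kappa(M)/e^{pd}$ tends to infinity exponentially in $p$, uniformly in $h$. So does $\kappa(A)/(pe^{pd})$. The exponential laws proposed in \cite{GDCQ} for $h\le1/p$ are therefore not valid for large $p$.
\end{remark}

\begin{remark}\label{rem:nurbs}
Theorems~\ref{th:A} and~\ref{th:M} extend to a NURBS patch with the same knot vectors. Let $\mathcal F$ be a bi-Lipschitz geometry map on $(0,1)^d$, and let $W=\sum W_{\mathbf j}N_{\mathbf j}$ be the weight function, with positive weights. Suppose that $W_{\mathbf j}$, $1/W_{\mathbf j}$, $|\nabla W|$ and the Lipschitz constants of $\mathcal F^{\pm1}$ are at most $C_0$. The function with NURBS coefficients $U_{\mathbf j}$ is $U=(s/W)\circ\mathcal F^{-1}$, where $s_{\mathbf j}=W_{\mathbf j}U_{\mathbf j}$. The coefficient norms, the $L_2$ norms and the $H^1$ norms of $U$ and $s$ are equivalent. For zero boundary values, so are the $H^1$ seminorms, by Friedrichs' inequality. All Rayleigh quotients thus change by factors that depend only on $d$ and $C_0$.
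\end{remark}

\section{Numerical results}\label{sec:num}

We compare the estimates with the two-dimensional computations reported in \cite{GTD}. Table~\ref{tab} uses their finest mesh, $h=1/128$, where $\rho$ equals $\rho_\infty$ to the accuracy shown. It lists the degrees for which their $\lambda_{\min}(A)$ decays exponentially. After division by the predicted growth, both condition numbers are nearly constant.

\begin{table}[ht]
\centering
\caption{Condition numbers from \cite{GTD} for $d=2$ and $h=1/128$, and their normalized values.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
$p$&$\kappa(A)$&$\kappa(A)\,\nu/(pn\Lambda^2)$&$\kappa(M)$&$\kappa(M)/\Lambda^2$\\\hline
6&1.4e+04&0.047&2.3e+05&4.4\\\hline
7&1.1e+05&0.045&1.7e+06&4.6\\\hline
8&8.8e+05&0.044&1.2e+07&4.5\\\hline
9&7.1e+06&0.044&8.9e+07&4.6\\\hline
10&5.7e+07&0.043&6.6e+08&4.6\\\hline
\end{tabular}
\end{table}

For $p=30$ and $h^{-1}=1,2,4,\dots,128$, the values of $\lambda_{\max}(A)$ in \cite{GTD} lie between $0.29$ and $0.39$ times $\min\{p,1/h\}$. This agrees with Lemma~\ref{le:max}.

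The estimates also suggest why the base $e$ fits the computations so well. On a fine mesh, raising the degree by one multiplies $\Lambda$ by about $\rho_\infty^2\sqrt{p/(p+1)}$. This factor crosses $e$ between $p=8$ and $p=9$.

\section{Conclusions}\label{sec:concl}

For maximally smooth splines on open uniform knot vectors, we have determined the extreme eigenvalues and the condition numbers of the stiffness and mass matrices, up to constants independent of both $h$ and $p$. The condition numbers grow exponentially in $pd$. The base depends only on $(p+1)h$, and it decreases from $4$ to about $2.870$ under mesh refinement.

The proof uses equal knot spacing and simple interior knots, through the function $\sigma$ and the exponential splines. Graded meshes and splines of lower smoothness are not covered and would require a different conformal map.

\end{document}
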